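# Counting Detectors by Their First Match

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Negative selection can be simulated by counting detectors instead of generating them. The main algorithmic theorem of Liśkiewicz and Textor states that, for binary $r$-contiguous detectors, the required ratio of counts is computable in polynomial time. Their proof and later treatments build a graph or an automaton that represents the detector set. We give a proof that needs no such representation. Grouping the *rejected* detectors by their first match yields one explicit recurrence, whose verification takes one paragraph and works over every alphabet. We also give short, complete proofs of the two accompanying $\#\mathcal P$-completeness theorems.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory

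**Keywords:** Artificial Immune Systems, Negative Selection, Counting

## 1. INTRODUCTION

The immune system produces T cells with random receptors and discards those that react to the body's own proteins. Forrest et al. [5] turned this principle into a classifier for strings. Random *detectors* are tested against a set $S$ of normal strings, and those that match one are discarded. A new string $m$ is reported as anomalous if a surviving detector matches it.

Finding survivors by random trials can take exponential time. Liśkiewicz and Textor [9] observed that the probability of reporting $m$ can be calculated from the *detector sampling distance*, which is the fraction of all survivors that match $m$. Their main algorithmic result [9, Theorem 4] computes this fraction in polynomial time for binary $r$-contiguous detectors. The proof imports the pattern graph of Elberfeld and Textor [3], converts it to a counting graph, extracts a subgraph for $m$, and counts weighted paths in both.

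Later work replaced pattern graphs by finite automata, first for classification [4] and then for a range of tasks including counting [12]. The latter paper, by Textor, Dannenberg and Liśkiewicz, is the closest subsequent treatment known to us. Another route is to express the binary survivors as the solutions of a CNF formula (see [11]) and apply a model counting algorithm for interval or $\beta$-acyclic formulae [10, 1]. We use none of these constructions. Our contributions are as follows.

- We prove the polynomial-time theorem, for every alphabet, from a single recurrence (Section 4.1). Each coefficient is found by comparing two substrings of the input.
- We give short reductions for the hardness theorems on $r$-distributed detectors and monotone monomials [9, Theorems 5 and 6], the first of which is only sketched in [9] (Section 4.2).

The principle behind the recurrence is classical. Guibas and Odlyzko [6] count strings avoiding given words by relating first occurrences to overlaps; see [2] for related renewal arguments. Karp and Luby [7] assign each solution of a DNF formula to the first term it satisfies. Our recurrence is a position-dependent form of the first-occurrence equations. What we add is the observation that it proves the whole theorem.

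## 2. BASIC TERMS AND DEFINITIONS

### 2.1 Strings

Let $\Sigma$ be an alphabet with $q\ge2$ letters. Strings have length $L$, and $s|_I$ is the restriction of $s$ to a set $I$ of positions. A *window* is a set of $r$ consecutive positions, where $1\le r\le L$. Both $L$ and $r$ are part of the input. In Section 4.2 we identify a binary string with the set of positions at which it has a 1.

### 2.2 Detectors

**Definition 1.** We consider three detector types.

- An *$r$-contiguous detector* $d\in\Sigma^L$ matches $s$ if $d|_I=s|_I$ for some window $I$.
- An *$r$-distributed detector* $d\in\Sigma^L$ matches $s$ if they agree in at least $r$ positions.
- A *monotone monomial*, given by its set $d\subseteq\{1,\dots,L\}$ of variables, matches a binary string $s$ if $d\subseteq s$.

For $S\subseteq\Sigma^L$, let $D(S)$ be the set of detectors that match no string of $S$. Let $D(S,m)$ be the set of members of $D(S)$ that match $m$. In [9], the latter is written $D_{\mathcal C}(S\cup\{(m,+)\})$.

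### 2.3 Computational complexity preliminaries

These notions are needed only in Section 4.2. As in [9], a quotient of two $\#\mathcal P$ functions is called *$\#\mathcal P$-complete* if every $\#\mathcal P$ function can be computed in polynomial time with one query to it.

Let $\operatorname{is}(G)$ be the number of independent sets of a graph $G$. By complementation, it is also the number of vertex covers. Computing it is $\#\mathcal P$-complete, which is Valiant's theorem on monotone 2-CNF formulae [13] in the language of graphs. For completeness, we recall the standard reason why one query suffices.

Start from $\#3$-SAT, which is complete under reductions preserving the number of solutions. Given a formula with $c\ge1$ clauses in which every variable occurs, create a vertex for each clause and each satisfying assignment of that clause's variables. Join conflicting assignments. Solutions of the formula correspond to independent sets of size $c$. If there are $N$ vertices, replace each by $N+1$ nonadjacent twins. The new graph has $\sum_j a_j(2^{N+1}-1)^j$ independent sets, where $a_j\le 2^N$ counts those of size $j$ in the old graph. Thus $a_c$ is a digit of the answer in base $2^{N+1}-1$.

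## 3. EXHAUSTIVE NEGATIVE SELECTION

Exhaustive negative selection uses all of $D(S)$, so it reports $m$ exactly when $D(S,m)\ne\emptyset$. It can therefore be simulated in polynomial time if and only if this condition can be tested in polynomial time [9, Corollary 1].

Adding $m$ to the normal strings removes precisely the survivors that match $m$. For every detector type, then,

$$|D(S,m)|=|D(S)|-|D(S\cup\{m\})|. \tag{1}$$

Hence a procedure that computes $|D(S)|$ for arbitrary $S$ also handles the positive example.

## 4. NON-EXHAUSTIVE NEGATIVE SELECTION

Non-exhaustive negative selection draws detectors independently and uniformly until $n\ge1$ draws have survived. It reports $m$ if one of these survivors matches $m$.

**Definition 2** ([9]). If $D(S)\neq\emptyset$, the *detector sampling distance* is

$$\delta(S,m)=\frac{|D(S,m)|}{|D(S)|}.$$

If $D(S)$ is empty, the sampling never ends. Otherwise the $n$ survivors are independent and uniform in $D(S)$, so $m$ is reported with probability $1-(1-\delta(S,m))^n$. The simulation in [9] tests whether $D(S)$ is empty and, if it is not, reports each $m$ with this probability. The following theorem supplies both the test and the distance.

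### 4.1 Tractability of r-contiguous detectors

**Theorem 1.** *For $r$-contiguous detectors over any alphabet, $|D(S)|$ and $|D(S,m)|$ can be computed exactly in polynomial time. Hence so can $\delta(S,m)$, whenever it is defined.*

**Proof.** By (1), it suffices to compute $|D(S)|$.

A *chunk* is a pair $(I,s|_I)$, where $I$ is a window and $s\in S$. A string $d$ *contains* this chunk if $d|_I=s|_I$. Thus $D(S)$ consists of the strings that contain no chunk. Number the chunks $(I_1,w_1),\dots,(I_t,w_t)$ from left to right by their windows, breaking ties arbitrarily. There are $t\le|S|L$ of them. Write $j\sim k$ if $w_j$ and $w_k$ agree on $I_j\cap I_k$, which includes the case of disjoint windows.

Let $F_k$ be the set of strings that contain chunk $k$ but no earlier chunk, and let $f_k=|F_k|$. Then

$$|D(S)|=q^L-\sum_{k=1}^t f_k. \tag{2}$$

We claim that

$$f_k=q^{L-r}-\sum_{j<k,\ j\sim k}\frac{f_j}{q^{|I_k\setminus I_j|}}. \tag{3}$$

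Exactly $q^{L-r}$ strings contain chunk $k$. To obtain $F_k$, we remove those that lie in the disjoint sets $F_j$ with $j<k$. If $j\not\sim k$, no string of $F_j$ contains chunk $k$. If $j\sim k$, a string of $F_j$ contains chunk $k$ exactly when it agrees with $w_k$ on $I_k\setminus I_j$. These positions lie to the right of all of $I_1,\dots,I_j$, so their letters can be changed freely without leaving $F_j$. Hence exactly $f_j/q^{|I_k\setminus I_j|}$ strings of $F_j$ contain chunk $k$. This proves (3).

Evaluating (3) for $k=1,\dots,t$ takes $O(t^2)$ chunk comparisons and arithmetic operations. Every term and every partial sum in (2) and (3) counts a subset of $\Sigma^L$, so it is an integer with $O(L\log q)$ bits. $\square$

**Example.** Let $q=2$, $L=3$, $r=2$, $S=\{000\}$ and $m=011$, and write $\ast$ for a position outside the window. The chunks $00\ast$ and $\ast00$ of $S$ give $f=(2,1)$, so $|D(S)|=5$. The chunks $00\ast$, $01\ast$, $\ast00$, $\ast11$ of $S\cup\{m\}$ give $f=(2,2,1,1)$, so $|D(S\cup\{m\})|=2$. Hence $\delta(S,m)=3/5$.

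**Comparison with earlier proofs.** A proof by graphs or automata must define the states and transitions, show that accepting paths describe each survivor exactly once, bound the cost of the construction, and then count paths by a recurrence. Here only a recurrence remains. Its unknowns are indexed by the input chunks, so their number is evident, and no partial match has to be tracked from one position to the next.

**Running time.** Although the theorem does not require it, (3) can be evaluated with only $O(|S|Lr)$ arithmetic operations and dictionary accesses. Let $i_k$ be the first position of $I_k$. The terms with $i_k-i_j\ge r$ form one running total divided by $q^r$. For $0\le h<r$, the terms with $i_k-i_j=h$ sum to $B(i_k-h,u)/q^h$. Here $u$ consists of the first $r-h$ letters of $w_k$, and $B(i,u)$ is the sum of $f_j$ over the earlier chunks that start at $i$ and have suffix $u$. Each chunk reads $r$ entries of $B$ and then updates $r$ entries.

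### 4.2 Intractable detector types

For both remaining types, detectors have length $L$ and matching can be tested in polynomial time. So $|D(S)|$ and $|D(S,m)|$ are $\#\mathcal P$ functions. It remains to recover $\operatorname{is}(G)$ from one value of $\delta$.

#### 4.2.1 The r-distributed detectors

Constant strings, paired positions and one extra variable already appear in the sketch in [9], which draws on Lanctot et al. [8]. We arrange them so that one majority rule verifies the reduction.

**Theorem 2.** *For $r$-distributed detectors over any fixed alphabet with $q\ge2$ letters, computing $\delta$ is $\#\mathcal P$-complete.*

**Proof.** First let $q=2$. Given $G$, add a vertex $z$ adjacent to all others. Call the result $G'$, and let $k$ be its number of vertices. Attach a new leaf $v'$ to each vertex $v$ of $G'$ to obtain a graph $H$. Use the $2k$ vertices of $H$ as string positions, and put

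$$r=k+1,\qquad S=\{\emptyset,V(H)\}\cup E(H),\qquad m=\{z\}.$$

A detector $d$ matches neither $\emptyset$ nor $V(H)$ exactly when $|d|=k$. Such a detector agrees with a string $A$ in

$$2k-|d\mathbin{\triangle}A|=k+2|d\cap A|-|A|$$

positions. So *it matches $A$ exactly when it contains more than half of $A$.* Consequently, $D(S)$ consists of the independent sets of size $k$ in $H$, and $D(S,m)$ of those that contain $z$.

An independent set of size $k$ contains exactly one vertex of each pair $\{v,v'\}$. It is therefore determined by its intersection with $V(G')$, which can be any independent set of $G'$. The independent sets of $G'$ are those of $G$ together with $\{z\}$. Hence

$$\delta(S,m)=\frac1{\operatorname{is}(G)+1}.$$

For $q>2$, keep $r=k+1$, append $(q-2)k$ positions, and pad the edge strings and $m$ with zeros. Replace $\emptyset$ and $V(H)$ by the $q$ constant strings. These force each letter to occur exactly $k$ times in $d$. For each $v\in V(H)$ and each letter $a\notin\{0,1\}$, also add to $S$ the string with $a$ at $v$ and zeros elsewhere. A detector with $k$ zeros matches this string exactly when $d_v=a$.

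Thus every survivor has all its $k$ zeros and $k$ ones on $V(H)$, where the binary analysis applies. The other letters can be arranged freely on the new positions. This multiplies both counts by the same positive factor and leaves $\delta$ unchanged. $\square$

#### 4.2.2 Monotone monomial detectors

We encode edges as [9] encodes clauses. A different choice of $m$ makes the auxiliary variable and the case distinction used there unnecessary.

**Theorem 3.** *For monotone monomials, computing $\delta$ is $\#\mathcal P$-complete.*

**Proof.** Let $G=(V,E)$. We may assume $E\neq\emptyset$, since otherwise $\operatorname{is}(G)=2^{|V|}$. Use $V$ as the set of positions and put $S=\{V\setminus e: e\in E\}$. A monomial matches $V\setminus e$ exactly when it is disjoint from $e$, so $D(S)$ is the set of vertex covers of $G$.

Starting from $V$, delete vertices one at a time for as long as a cover remains. This gives an inclusion-minimal vertex cover $m$ in polynomial time. The only cover contained in $m$ is $m$ itself, so $\delta(S,m)=1/\operatorname{is}(G)$. $\square$

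## 5. CONCLUSIONS AND FUTURE WORK

For $r$-contiguous detectors, two evaluations of recurrence (3) give the counts needed for both exhaustive and non-exhaustive negative selection. The proof uses only one property of the order of the windows: for $j<k$, the set $I_k\setminus I_j$ is disjoint from $I_1\cup\dots\cup I_j$. It therefore applies to any explicitly listed family of $r$-element position sets ordered in this way. It would be interesting to learn whether such families give useful classifiers for data in which the related positions are not adjacent.

## 6. REFERENCES

[1] J. Brault-Baron, F. Capelli, and S. Mengel. Understanding model counting for β-acyclic CNF-formulas. arXiv:1405.6043, 2014.

[2] S. Breen, M. S. Waterman, and N. Zhang. Renewal theory for several patterns. *Journal of Applied Probability*, 22:228–234, 1985.

[3] M. Elberfeld and J. Textor. Efficient algorithms for string-based negative selection. In *Proc. of ICARIS 2009*, volume 5666 of *LNCS*, pages 109–121. Springer, 2009.

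[4] M. Elberfeld and J. Textor. Negative selection algorithms on strings with efficient training and linear-time classification. *Theoretical Computer Science*, 412:534–542, 2011.

[5] S. Forrest, A. S. Perelson, L. Allen, and R. Cherukuri. Self-nonself discrimination in a computer. In *Proc. of the IEEE Symposium on Research in Security and Privacy*, pages 202–212. IEEE, 1994.

[6] L. J. Guibas and A. M. Odlyzko. String overlaps, pattern matching, and nontransitive games. *Journal of Combinatorial Theory, Series A*, 30:183–208, 1981.

[7] R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. In *Proc. of FOCS 1983*, pages 56–64. IEEE, 1983.

[8] J. K. Lanctot, M. Li, B. Ma, S. Wang, and L. Zhang. Distinguishing string selection problems. *Information and Computation*, 185:41–55, 2003.

[9] M. Liśkiewicz and J. Textor. Negative selection algorithms without generating detectors. In *Proc. of GECCO 2010*. ACM, 2010.

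[10] S. H. Sæther, J. A. Telle, and M. Vatshelle. Solving MaxSAT and #SAT on structured CNF formulas. arXiv:1402.6485, 2014.

[11] T. Stibor. Phase transition and the computational complexity of generating r-contiguous detectors. In *Proc. of ICARIS 2007*, LNCS. Springer, 2007.

[12] J. Textor, K. Dannenberg, and M. Liśkiewicz. A generic finite automata based approach to implementing lymphocyte repertoire models. In *Proc. of GECCO 2014*, pages 129–136. ACM, 2014.

[13] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8:410–421, 1979.
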